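# A vertex cover criterion for the exactness of the (s,t) relaxation of the maximum edge-weighted clique problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks on which sparse graphs the $(s,t)$ inequalities solve the maximum edge-weighted clique problem without branching. We take all three $(s,t)$ families, together with the McCormick, triangle and first-level RLT inequalities. For $n\ge 9$ nodes and a size bound $3\le b\le n-3$, this relaxation is exact for all objectives supported on a graph $G$ if and only if two nodes cover all the edges of $G$. For triangle-free $G$, the same range of $b$ and $n\ge 4k+1$, we prove a version for every $k\ge1$: the valid inequalities whose supports can be covered by $k$ nodes suffice if and only if $G$ itself can be covered by $k$ nodes. An example with $b=3$ and $k=7$ shows that this last statement can fail when $G$ has triangles.

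**Keywords:** Edge-weighted clique problem, Cutting planes, Convex hull, Boolean quadric polytope, Vertex cover.

## 1 Introduction

In the maximum edge-weighted clique problem (MEWCP), every node and every edge of the complete graph on a set $N$ of $n$ nodes carries a real weight. One selects at most $b$ nodes so that these nodes and the edges between them have the largest total weight. We assume $2\le b\le n-1$ and write $x(A)=\sum_{i\in A}x_i$. The usual formulation is

$$\max\ \sum_{i\in N}w_ix_i+\sum_{i<j}c_{ij}y_{ij}\tag{1a}$$

$$\text{s.t.}\quad x(N)\le b,\tag{1b}$$

$$\max\{0,\,x_i+x_j-1\}\le y_{ij}\le\min\{x_i,x_j\}\qquad\text{for } i<j,\tag{1c}$$

$$x\in\{0,1\}^N.\tag{1d}$$

The constraints (1c) are the McCormick inequalities. We denote the convex hull of the feasible points by $\mathcal Q$.

Many classes of facets of $\mathcal Q$ are known, see [9, 10, 12, 13, 16]. Djeumou Fomeni [5] obtained facets supported on double stars from the $(s,t)$ inequalities of Djeumou Fomeni, Kaparis and Letchford [6]. These inequalities can be separated exactly in $O(n^3)$ time, so a cutting-plane algorithm can optimise over all of them. It is therefore natural to ask when such an algorithm is certain to reach the integer optimum.

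Let $G$ be a graph on $N$. We call a relaxation of $\mathcal Q$ *exact on $G$* if it has the same optimal value as the MEWCP for all node weights and all edge weights that vanish outside $G$. The relaxation may still use the variables $y_{ij}$ of non-edges. Let $\tau(G)$ be the vertex cover number of $G$, that is, the least number of nodes that meet every edge.

In this paper, we add the three $(s,t)$ families to the McCormick, triangle and first-level RLT inequalities. We show that the resulting relaxation implies *every* valid inequality whose support graph has vertex cover number at most two. For $n\ge9$ and $3\le b\le n-3$, we then prove that it is exact on $G$ if and only if $\tau(G)\le2$. The cardinality constraint makes a large difference here: without it, the McCormick and triangle inequalities alone are exact on all series-parallel graphs [14].

We also consider inequalities built around $k$ nodes instead of two, for $3\le b\le n-3$ and $n\ge4k+1$. On a triangle-free graph they are exact if and only if $\tau(G)\le k$. On an arbitrary graph, $\tau(G)\le k$ is sufficient and $\tau(G)\le 2k$ is necessary.

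Section 2 recalls the inequalities and the related work. Section 3 contains the main theorems and their proofs. Section 4 shows that the assumption $b\ge3$ is needed, and that triangles cannot be allowed for general $k$.

## 2 Literature review

We identify an affine function of $(x,y)$ with a polynomial of degree at most two on $\{0,1\}^N$, using $x_i^2=x_i$ and $x_ix_j=y_{ij}$. We write $\sigma=b-x(N)$ for the slack of (1b), and $y(A)$ for the sum of the $y_{ij}$ over the pairs contained in a node set $A$.

### 2.1 The (s,t) relaxation

The triangle inequalities [14] are

$$y_{ij}+y_{ih}\le x_i+y_{jh},\qquad x_i+x_j+x_h\le 1+y_{ij}+y_{ih}+y_{jh}.\tag{2}$$

The first level of the reformulation-linearisation technique (RLT) [15] gives

$$\sigma x_s\ge0,\qquad \sigma(1-x_s)\ge0.\tag{3}$$

Now fix distinct nodes $s,t$ and let $I=N\setminus\{s,t\}$. For $i\in I$, the product $x_ix_sx_t$ lies between

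$$l_i=\max\{0,\ y_{is}+y_{st}-x_s,\ y_{it}+y_{st}-x_t,\ y_{is}+y_{it}-x_i\}$$

and

$$u_i=\min\{y_{is},\ y_{it},\ y_{st},\ 1-x_i-x_s-x_t+y_{is}+y_{it}+y_{st}\}.$$

In [6], the inequality $\sigma\ge0$ is multiplied by $x_sx_t$, by $x_s(1-x_t)$ and by $(1-x_s)(1-x_t)$, and each cubic term is replaced by one of these bounds. This gives the $(s,t)$, mixed $(s,t)$ and reverse $(s,t)$ inequalities:

$$\sum_{i\in I}l_i\le(b-2)y_{st},\tag{4}$$

$$\sum_{i\in I}(y_{is}-u_i)\le(b-1)(x_s-y_{st}),\tag{5}$$

$$\sum_{i\in I}(x_i-y_{is}-y_{it}+l_i)\le b(1-x_s-x_t+y_{st}).\tag{6}$$

Each line stands for $4^{n-2}$ linear inequalities, one for each choice of a term in every maximum or minimum. They are the inequalities (7)–(9) of [5] with unit knapsack coefficients.

The *$(s,t)$ relaxation* $\mathcal R$ is the polytope defined by (1c) and (2)–(6), for all choices of distinct indices. Note that (3) implies (1b).

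### 2.2 Complete descriptions on sparse graphs

For the problem without (1b), Padberg [14] proved that the McCormick inequalities give the convex hull on forests. On series-parallel graphs it suffices to add the odd-cycle inequalities, which follow from (1c) and (2). The corresponding theory for the cut polytope is due to Barahona and Mahjoub [2].

With side constraints, complete descriptions are known for several problems with one quadratic term [11], and for certain bipartite graphs with multiple-choice constraints [3]. The closest work on the cardinality constraint is that of Mehrotra [13], the tree inequalities of [10, 12], and the multistar facets of Sørensen [16]. Further approximations of higher RLT levels in the first-level space are studied in [4]. To our knowledge, the graphs on which $\mathcal R$ is exact have not been determined before.

We use one result from graph theory, due to Erdős and Gallai [8]: *if $H$ has no isolated node and deleting any edge decreases $\tau(H)$, then $H$ has at most $2\tau(H)$ nodes.*

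## 3 Exactness proof

Let $f=f_0+\sum f_ix_i+\sum f_{ij}y_{ij}$, and let $f(U)$ be its value at the incidence vector of $U\subseteq N$. We call $f$ *valid* if $f(U)\ge0$ whenever $|U|\le b$. The *support* of $f$ is the graph of the pairs with $f_{ij}\ne0$, and $\tau(f)$ is its vertex cover number. We say that $f$ is *supported on $G$* if its support is a subgraph of $G$. Linear terms are never restricted.

For $k\ge1$, define

$$\mathcal R_k=\{(x,y):\ f(x,y)\ge0\ \text{ for every valid } f \text{ with } \tau(f)\le k\}.$$

For example, suppose we multiply $\sigma\geq 0$ by $k$ factors of the form $x_s$ or $1-x_s$, and bound each monomial by a quadratic in its own variables. Every cut obtained in this way holds on $\mathcal R_k$.

**Theorem 1.** *For $2\le b\le n-1$, we have $\mathcal R=\mathcal R_2$.*

**Theorem 2.** *Let $n\ge9$ and $3\le b\le n-3$. Then $\mathcal R$ is exact on a graph $G$ if and only if $\tau(G)\le2$.*

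**Theorem 3.** *Let $k\ge1$, $3\le b\le n-3$ and $\max\{b,n-b\}\ge2k+1$. (The last condition holds whenever $n\ge4k+1$.)*

1. *If $G$ is triangle-free, then $\mathcal R_k$ is exact on $G$ if and only if $\tau(G)\le k$.*
2. *If $\mathcal R_k$ is exact on an arbitrary graph $G$, then $G$ has no $k+1$ disjoint edges, and hence $\tau(G)\le2k$.*

Since $\mathcal Q$ is full-dimensional, Theorem 1 implies that every facet of $\mathcal Q$ whose support is covered by two nodes appears among (1c) and (2)–(6).

### 3.1 Supports covered by two nodes

The proof of Theorem 1 uses the classical disjunctive argument of [1, 15]. What has to be checked is that, for a fixed pair $s,t$, bounding the cubic terms one at a time loses nothing.

*Proof of Theorem 1.* Each inequality defining $\mathcal R$ is valid and has $\tau\le2$, so $\mathcal R_2\subseteq\mathcal R$. Conversely, let $(x,y)\in\mathcal R$ and fix $s\ne t$. It suffices to find a point of $\mathcal Q$ with the same values of $x$, of $y_{st}$, and of all $y_{is}$ and $y_{it}$.

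1. We have $l_i\le u_i$ for every $i\in I$. Indeed, twelve of the sixteen comparisons between a term of $l_i$ and a term of $u_i$ are McCormick inequalities, and the other four are triangle inequalities.

2. Define
$$A=(b-2)y_{st},\qquad A'=b(1-x_s-x_t+y_{st})-\sum_{i\in I}(x_i-y_{is}-y_{it}),$$
$$B_r=\sum_{i\in I}y_{ir}-(b-1)(x_r-y_{st})\qquad\text{for } r\in\{s,t\}.$$
By (4) and (6), $\sum l_i\le\min\{A,A'\}$. By (5), applied in both orders, $\max\{B_s,B_t\}\le\sum u_i$. Moreover,
$$A-B_s=\sigma x_s,\quad A-B_t=\sigma x_t,\quad A'-B_s=\sigma(1-x_t),\quad A'-B_t=\sigma(1-x_s),$$
where the right-hand sides are the linearised functions in (3). So the intervals $[\sum l_i,\sum u_i]$ and $[\max\{B_s,B_t\},\min\{A,A'\}]$ are nonempty and intersect. Choose $z_i\in[l_i,u_i]$ so that $\sum z_i$ lies in both.

3. For $\gamma\in\{0,1\}^2$, define a number $\pi^\gamma$ and a vector $v^\gamma\in\mathbb R^I$ as follows.

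| $\gamma$ | $\pi^\gamma$ | $v_i^\gamma$ |
|---|---|---|
| $(1,1)$ | $y_{st}$ | $z_i$ |
| $(1,0)$ | $x_s-y_{st}$ | $y_{is}-z_i$ |
| $(0,1)$ | $x_t-y_{st}$ | $y_{it}-z_i$ |
| $(0,0)$ | $1-x_s-x_t+y_{st}$ | $x_i-y_{is}-y_{it}+z_i$ |

4. The $\pi^\gamma$ are nonnegative and sum to one. The conditions $l_i\le z_i\le u_i$ say exactly that $0\le v_i^\gamma\le\pi^\gamma$ for all $\gamma$. The bounds on $\sum z_i$ say that $\sum_iv_i^\gamma\le(b-\gamma_1-\gamma_2)\pi^\gamma$.

5. When $\pi^\gamma>0$, the vector $v^\gamma/\pi^\gamma$ therefore lies in the integral polytope $\{v\in[0,1]^I: v(I)\le b-\gamma_1-\gamma_2\}$. Write it as a convex combination of integer points of this polytope, and extend each of them by $(x_s,x_t)=\gamma$. Combining the corresponding vertices of $\mathcal Q$, with total weight $\pi^\gamma$ for each $\gamma$, gives the required point. □

### 3.2 Obstructions

Let $\mathcal K_k$ be the set of finite sums of valid functions with $\tau\le k$. A *$k$-obstruction* for $(N,b)$ is a valid function that is not in $\mathcal K_k$.

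**Lemma 1.**

1. *$\mathcal R_k$ is exact on $G$ if and only if no $k$-obstruction is supported on $G$.*
2. *Let $N'\subseteq N$ and $0\le b-b'\le n-|N'|$. If $f$ is a $k$-obstruction for $(N',b')$, then there is a $k$-obstruction for $(N,b)$ with the same support.*

*Proof.* For a fixed set $K\subseteq N$, the valid functions whose support is covered by $K$ form a polyhedral cone. Thus $\mathcal K_k$ is finitely generated, and it contains the constant $1$. By Farkas' lemma, an affine function is nonnegative on $\mathcal R_k$ if and only if it belongs to $\mathcal K_k$. Exactness on $G$ means that every valid function supported on $G$ is nonnegative on $\mathcal R_k$. This proves the first part.

For the second part, choose $P\subseteq N\setminus N'$ with $|P|=b-b'$. For large $M$, the function $f+M\sum_{i\in P}(1-x_i)$ is valid for $(N,b)$. Suppose it is a sum of valid functions with $\tau\le k$. Fix the variables of $P$ to one and the other variables outside $N'$ to zero. Each summand becomes valid for $(N',b')$ and still has $\tau\le k$, while the sum becomes $f$. This is a contradiction. □

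To recognise obstructions, we use the fact that nonnegative summands must vanish wherever their sum does. As in a facet proof, these zeros then determine enough of their coefficients.

**Lemma 2.** *For $b'=2$, there is a $2$-obstruction on four nodes with support $K_4$. There is also one on five nodes whose support is $K_3+K_2$, a triangle together with a disjoint edge.*

*Proof.* A quadratic $g$ is determined by its values on the sets of size at most two. In particular,

$$g_{ij}=g(\{i,j\})-g(\{i\})-g(\{j\})+g(\emptyset).\tag{7}$$

On a set $N'$ of four nodes, take the clique inequality $f=1-x(N')+y(N')\geq 0$ of [14]. It vanishes on all singletons and pairs. In any expression of $f$ as a sum of valid functions, every summand is therefore a multiple of $f$, and $\tau(f)=3$.

On $\{1,\dots,5\}$, let $T=\{1,2,3\}$ and take

$$f=1-x(T)+y(T)-y_{45}.$$

This function equals $1$ at $\emptyset$, $\{4\}$ and $\{5\}$, and vanishes on every other set of size at most two. If $f$ is a sum of valid functions, some summand $g$ has $g(\emptyset)>0$. By (7), for distinct $i,j\in T$,

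$$g_{ij}=g(\emptyset),\qquad g_{i4}+g_{i5}-g_{45}=g(\emptyset).$$

By the first identity, a cover of the support of $g$ by two nodes must lie inside $T$. If $i$ is the remaining node of $T$, then $g_{i4}=g_{i5}=g_{45}=0$. This contradicts the second identity. □

The next lemma is the main step. Its proof works with weights on pairs whose sum on every triple is nonnegative. The cone of such weights is studied in [7] in connection with triangle decompositions.

**Lemma 3.** *Let $H$ be a triangle-free graph on a node set $V$. Let $N'=V\cup\{p,q\}$, where $p,q$ are two further nodes, and let*

$$f_H=2-x_p-x_q-\sum_{ij\in E(H)}y_{ij}.$$

*Then $f_H$ is valid for $(N',3)$. Suppose that, for some $M\in\mathbb R$, the function $f_H+M(x(N')-3)$ is a sum of quadratics, each nonnegative on all three-element subsets of $N'$. Then some summand $g$ has $\tau(g)\ge\tau(H)$.*

*Proof.* A set of at most three nodes that contains two, one or none of $p,q$ spans at most zero, one or two edges of $H$, respectively. The last case uses that $H$ is triangle-free. Hence $f_H$ is valid.

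1. For a quadratic $g$, put
$$d_i=\frac{g_i}{2}+\frac{g_0}{6},\qquad \omega_{ij}=g_{ij}+d_i+d_j.$$
Then $g(\{i,j,h\})=\omega_{ij}+\omega_{ih}+\omega_{jh}$ for every triple.

2. The number $\omega_{pq}$ depends linearly on $g$. It equals $-1/3$ for $f_H$ and $0$ for $x(N')-3$. So some summand $g$ has $\theta:=\omega_{pq}<0$. Fix this summand.

3. Let $ij$ be an edge of $H$. The function $f_H$ vanishes on all four triples in $\{i,j,p,q\}$, and therefore so does $g$. By step 1,
$$0=g(\{i,j,p\})+g(\{i,j,q\})-g(\{i,p,q\})-g(\{j,p,q\})=2\omega_{ij}-2\omega_{pq}.$$
Let $H^+$ be $H$ together with the edge $pq$. We have shown that $\omega_e=\theta$ for every edge $e$ of $H^+$.

4. Let $K$ cover the support of $g$. For $i,j\notin K$ we have $\omega_{ij}=d_i+d_j$. Suppose that $H^+-K$ contains two disjoint edges $ij$ and $i'j'$. The sum of $g$ over the four triples in $\{i,j,i',j'\}$ is then
$$6(d_i+d_j+d_{i'}+d_{j'})=12\,\theta<0.$$
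This is impossible, because $g$ is nonnegative on triples.

5. Thus $H^+-K$ has neither a triangle nor two disjoint edges, so one node covers all its edges. It follows that $|K|+1\ge\tau(H^+)=\tau(H)+1$. □

### 3.3 Proofs of Theorems 2 and 3

*Proof of Theorem 3.* If $\tau(G)\le k$, every valid function supported on $G$ belongs to $\mathcal K_k$, so $\mathcal R_k$ is exact on $G$.

Suppose that $G$ is triangle-free and $\tau(G)>k$. Take an edge-minimal subgraph $H$ with $\tau(H)=k+1$ and discard its isolated nodes. By the Erdős–Gallai bound, its node set $V$ satisfies $|V|\le2k+2$. The hypotheses give $n\ge2k+4$, so we can choose $p,q\in N\setminus V$ and set $N'=V\cup\{p,q\}$.

- Suppose $n-b\ge2k+1$. By Lemma 3 with $M=0$, the function $f_H$ is a $k$-obstruction for $(N',3)$. Also $0\le b-3\le n-|N'|$.

- Suppose $b\ge2k+1$. Put $b'=|N'|-3$, so that $0\le b-b'\le n-|N'|$. For large $M$, the function
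$$\bar f(U)=f_H(N'\setminus U)+M(b'-|U|)$$
is valid for $(N',b')$, and its support is $H$. The substitution $x\mapsto\mathbf 1-x$ preserves supports. It turns an expression of $\bar f$ as a sum of valid functions into a sum of the kind considered in Lemma 3. Hence $\bar f$ is a $k$-obstruction.

In both cases, Lemma 1 shows that $\mathcal R_k$ is not exact on $G$. This proves the first part.

Exactness passes to subgraphs, and $k+1$ disjoint edges form a triangle-free graph with $\tau=k+1$. So a graph on which $\mathcal R_k$ is exact has no such edges. The endpoints of a maximal matching then form a cover of size at most $2k$. □

*Proof of Theorem 2.* By Theorem 1 we may work with $\mathcal R_2$, which is exact when $\tau(G)\le2$. Suppose $\tau(G)\ge3$. Theorem 3 applies with $k=2$, and rules out exactness if $G$ is triangle-free or has three disjoint edges. Lemmas 1 and 2 rule it out if $G$ contains $K_4$ or $K_3+K_2$, since $0\le b-2\le n-5$.

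It remains to see that one of these cases occurs. Let $\{1,2,3\}$ be a triangle of $G$. We may assume that it meets every edge, since otherwise $G$ contains $K_3+K_2$. No two of its nodes cover $G$, so each $i\in\{1,2,3\}$ has a neighbour $v_i$ outside the triangle.

- If $v_1,v_2,v_3$ are distinct, then $G$ has three disjoint edges.
- If they are all equal, then $G$ contains $K_4$.
- If, say, $v_1=v_2\ne v_3$, then the triangle $\{1,2,v_1\}$ is disjoint from the edge $\{3,v_3\}$. □

## 4 Limits of the criterion

### 4.1 The case b = 2

The following result shows that $\mathcal R$ is exact on every triangle-free graph when $b=2$. The assumption $b\ge3$ is therefore needed in Theorems 2 and 3.

**Proposition 1.** *If $b=2$, $k\geq1$ and $G$ has no clique on $k+1$ nodes, then $\mathcal R_k$ is exact on $G$.*

*Proof.* Let $f$ be valid and supported on $G$. Let $\lambda=\lambda_0+\sum\lambda_ix_i$ satisfy $\lambda(\emptyset)=f(\emptyset)/2$ and $\lambda(\{i\})=f(\{i\})$. Comparing values on the sets of size at most two gives

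$$f=\sigma\lambda+\sum_{i<j}f(\{i,j\})\,y_{ij}.$$

For a non-edge $ij$ of $G$, the coefficient of $y_{ij}$ gives $\lambda_i+\lambda_j=f(\{i,j\})\ge0$. So $C=\{i:\lambda_i<0\}$ is a clique, and $|C|\le k$. The function $\sigma\,(\lambda_0+\sum_{i\in C}\lambda_ix_i)$ is valid and its support is covered by $C$. The rest of $f$ is a nonnegative combination of the functions $\sigma x_i$ and $y_{ij}$. Hence $f\in\mathcal K_k$. □

### 4.2 Graphs with triangles

Theorems 2 and 3 might suggest that $\tau(G)\le k$ is the criterion for all graphs and all $k$. This is false.

**Theorem 4.** *Let $b=3$, and let $G$ consist of $m\ge4$ disjoint triangles and any number of isolated nodes. Then $\mathcal R_{2m-1}$ is exact on $G$, although $\tau(G)=2m$.*

*Proof.* Call the triangles and the isolated nodes *blocks*. Write a valid function supported on $G$ as $f=\beta-\sum_CP_C$, where $P_C$ is a quadratic on the block $C$ with $P_C(\emptyset)=0$. We show that $f\in\mathcal K_{2m-1}$.

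**1. Normalisation.** For each block, take the maximum of $0$ and the values of $P_C$ on singletons. Order the blocks $C_1,C_2,\dots$ so that these numbers satisfy $a_1\ge a_2\ge\cdots$.

Suppose $a_3>0$. A set $U$ of size $3-r$ misses at least $r$ of the first three blocks. Adding the best node from each of $r$ such blocks shows that $f(U)\ge ra_3$. So $f-a_3\sigma$ is valid. Replacing $f$ by this function, we may assume $a_3=0$. We call the blocks other than $C_1,C_2$ *ordinary*. At least two triangles are ordinary.

**2. Upper bounds on the blocks.** Validity gives

$$a_1\ge a_2\ge0,\qquad a_1+a_2\le\beta.\tag{8}$$

It also gives $P_C(X)\le h_C(|X|)$ for all $X\subseteq C$, where $h_C(0)=0$ and

$$(h_C(1),h_C(2),h_C(3))=\begin{cases}(a_1,\ \beta-a_2,\ \beta)&\text{if } C=C_1,\\ (a_2,\ \beta-a_1,\ \beta)&\text{if } C=C_2,\\ (0,\ \beta-a_1,\ \beta)&\text{if } C\text{ is ordinary.}\end{cases}$$

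Conversely, (8) implies $\sum_Ch_C(|U\cap C|)\le\beta$ whenever $|U|\le3$.

**3. Reduction to six parameter values.** On a triangle $C$, regard $h_C(|U\cap C|)$ as a multilinear polynomial. Its cubic coefficient is $\delta_C=h_C(3)-3h_C(2)+3h_C(1)$. This equals $3a_1-2\beta$ if $C$ is ordinary, and $3a_1+3a_2-2\beta$ otherwise.

For $A\subseteq C$, let $\chi_A$ be the indicator of $U\cap C=A$. Its cubic coefficient is $+1$ if $|A|$ is odd and $-1$ if $|A|$ is even. The function $h_C-P_C$ is a nonnegative combination of the $\chi_A$. Pairing off terms of opposite parity, we can write it as a nonnegative quadratic plus $|\delta_C|$ times a convex combination of those $\chi_A$ whose cubic coefficient has the sign of $\delta_C$.

The planes $3a_1=2\beta$ and $3a_1+3a_2=2\beta$ cut the cone (8) into three cones, on each of which every $|\delta_C|$ is linear. Their extreme rays $(\beta,a_1,a_2)$ are

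$$(1,1,0),\quad(2,1,1),\quad(3,1,1),\quad(3,2,0),\quad(3,2,1),\quad(1,0,0).$$

Nonnegative quadratics on one block belong to $\mathcal K_2$. Apart from such terms, $f$ is therefore a nonnegative combination of functions

$$f^*=\beta-\sum_CP_C^*,\qquad P_C^*=h_C-|\delta_C|\,\chi_{A_C}.$$

Here the parameters are one of the six rays, and $A_C$ is such that the cubic term cancels. On an isolated node, $P_C^*=h_C$. Each $f^*$ is valid by step 2, and it remains to show $f^*\in\mathcal K_{2m-1}$. Below, $1,2,3$ denote the nodes of the triangle under discussion, in a suitable order.

**4. The rays $(1,1,0)$ and $(2,1,1)$.** On an ordinary triangle, $P_C^*$ is $0$ or $y_{13}+y_{23}-x_3$ for the first ray. It is $y_{13}+y_{23}$ or $x(C)-1$ for the second. One node covers its support, so $\tau(f^*)\le2m-1$.

**5. The ray $(3,1,1)$.** Here $h_C(r)\le r$ for all $C$ and $r$. Thus $f^*=\sigma+\sum_C(x(C)-P_C^*)\in\mathcal K_2$.

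**6. The rays $(3,2,0)$ and $(3,2,1)$.** We first make a general observation. Let $|D|\le6$, and let $\varphi$ be a quadratic on $D$ with $\varphi(X)\ge\binom{3-|X|}{2}$ for all $X\subseteq D$ of size at most three. Then

$$\varphi-y(N\setminus D)=\Big[\varphi-\tfrac12\big(2-x(D)\big)\,x(N\setminus D)\Big]+\tfrac12\sum_{i\notin D}\sigma x_i\ \in\ \mathcal K_6.\tag{9}$$

Indeed, $D$ covers the support of the bracket, and the bracket is valid because $x(N\setminus D)\le3-x(D)$.

For the two rays at hand, $P_C^*=y(C)$ on every ordinary block. Take $D=C_1\cup C_2$ and $\varphi=3-P_{C_1}^*-P_{C_2}^*$. The required bound on $\varphi$ follows from the validity of $f^*$, by completing $X$ to a triple with nodes of one ordinary triangle. Now $f^*$ is the function in (9) plus a sum of variables $y_{ij}$, and $6\le2m-1$.

**7. The ray $(1,0,0)$.** Here $P_C^*\le y(C)$ on every block. Suppose some triangle $D$ has $A_D=\emptyset$. Then $1-P_D^*=\binom{3-x(D)}2$, so (9) applies with $\varphi=1-P_D^*$. The function $f^*$ differs from (9) by variables $y_{ij}$ and nonnegative quadratics on single blocks, so $f^*\in\mathcal K_6$.

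Otherwise $P_C^*=y_{13}+y_{23}-y_{12}$ on every triangle, and $P_C^*=0$ on isolated nodes. Number the triangles $T_1,\dots,T_m$. Let $L_j$ be the form $x_1+x_2-x_3$ on $T_j$, and put

$$\sigma'=3-\sum_jx(T_j),\qquad Z=\sigma'+\sum_{j\ge3}L_j.$$

Then $2f^*=\sum_jL_j^2+\sigma'-1$, and $4f^*=g_++g_-$, where

$$g_\pm=2f^*\pm(L_1-L_2)Z.$$

We first bound $\tau(g_\pm)$. Delete the third node of every triangle, which turns $Z$ into $3-L_1-L_2$. The remaining quadratic terms of $g_+$ are those of $2L_2^2+\sum_{j\ge3}L_j^2$, namely one edge in each triangle other than $T_1$. Hence $\tau(g_+)\le2m-1$. The same holds for $g_-$ by symmetry.

Finally, we check validity. Let $|U|\le3$ and put $e=|L_1-L_2|$. We have $e\le|U\cap(T_1\cup T_2)|$, and so

$$|Z|\le\sigma'+\sum_{j\ge3}|L_j|\le3-e.$$

Since $|L_j|\le L_j^2$, it follows that

$$g_\pm(U)\ge L_1^2+L_2^2-1+(1-e)|Z|.$$

The right-hand side is nonnegative in every case:

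- If $e=0$, then $|Z|\ge1$, because $L_1+L_2+Z$ is odd.
- If $e=1$, then $L_1^2+L_2^2\ge1$.
- If $e=2$, then $L_1^2+L_2^2\ge2$ and $|Z|\le1$.
- If $e=3$, then $L_1^2+L_2^2\ge1$ and $Z=0$.

Thus $g_+$ and $g_-$ are valid, and $f^*\in\mathcal K_{2m-1}$. □

For $m=4$ and $n\ge18$, this example meets all the numerical hypotheses of Theorem 3 with $k=7$. We do not know whether the criterion $\tau(G)\le k$ already fails for $k=3$. We have also not determined the graphs on which $\mathcal R$ is exact when $b\in\{n-2,n-1\}$.

## References

[1] E. Balas (1998), Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.*, 89, 3–44.

[2] F. Barahona & A.R. Mahjoub (1986), On the cut polytope. *Math. Program.*, 36, 157–173.

[3] A. Bärmann, A. Martin & O. Schneider (2020), The bipartite Boolean quadric polytope with multiple-choice constraints. arXiv:2009.11674.

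[4] I. Dan Dije, F. Djeumou Fomeni & L.C. Coelho (2025), Approximating the strength of higher-level RLT inequalities in the first-level RLT space for polynomial 0-1 programs. *Les Cahiers du GERAD*, G–2025–68.

[5] F. Djeumou Fomeni (2016), A new family of facet defining inequalities for the maximum edge-weighted clique problem. Manuscript, June 2016; earlier version in *Les Cahiers du GERAD*, G–2015–71.

[6] F. Djeumou Fomeni, K. Kaparis & A.N. Letchford (2015), Cutting planes for RLT relaxations of mixed 0-1 polynomial programs. *Math. Program.*, 151, 639–658.

[7] C. del Valle, P.J. Dukes & K. Garaschuk, On the cone of weighted graphs generated by triangles. arXiv preprint.

[8] P. Erdős & T. Gallai (1961), On the minimal number of vertices representing the edges of a graph. *Publ. Math. Inst. Hungar. Acad. Sci.*, 6, 181–203.

[9] M. Hunting, U. Faigle & W. Kern (2001), A Lagrangian relaxation approach to the edge-weighted clique problem. *Eur. J. Oper. Res.*, 131, 119–131.

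[10] E.L. Johnson, A. Mehrotra & G.L. Nemhauser (1993), Min-cut clustering. *Math. Program.*, 62, 133–151.

[11] L. Klein (2014), Combinatorial optimization with one quadratic term. *PhD thesis*, TU Dortmund.

[12] E.M. Macambira & C.C. de Souza (2000), The edge-weighted clique problem: valid inequalities, facets and polyhedral computations. *Eur. J. Oper. Res.*, 123, 346–371.

[13] A. Mehrotra (1997), Cardinality constrained Boolean quadratic polytope. *Discrete Appl. Math.*, 79, 137–154.

[14] M.W. Padberg (1989), The Boolean quadric polytope: some characteristics, facets and relatives. *Math. Program.*, 45, 139–172.

[15] H.D. Sherali & W.P. Adams (1990), A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 3, 411–430.

[16] M.M. Sørensen (2004), New facets and a branch-and-cut algorithm for the weighted clique problem. *Eur. J. Oper. Res.*, 154, 57–70.
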